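\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\Poisson}{\mathsf{Pois}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Short Proofs for Metropolis--Hastings\\ with Scalable Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MH-SS algorithm of Prado, Nemeth and Sherlock targets a posterior distribution exactly while inspecting only a Poisson subsample of the data at each iteration. Its design rests on two theorems. The first says that the acceptance probability decreases with a tuning parameter $\gamma$, and the second bounds the errors of the control variates. This paper proves each in a few lines and in a stronger form. The first follows from one convolution of probability mass functions, with no differentiation and no recursion over the data. The four inequalities of the second follow from one integral identity, which also gives the best possible constants and reduces the second-order bounds by a factor of at least two.
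\end{abstract}

\section{Introduction}

For a Bayesian model with $n$ conditionally independent observations, one step of the Metropolis--Hastings (MH) algorithm costs $n$ likelihood evaluations. Exact subsampling methods lower this cost without changing the invariant distribution. \citet{cornish2019scalable} factorise the acceptance probability and use Taylor expansions as control variates, while \citet{zhang2020asymptotically} attach an auxiliary Poisson count to each observation. Metropolis--Hastings with Scalable Subsampling (MH-SS), due to \citet{prado2024mhss}, combines the control variates with the Poisson counts.

\citet{prado2024mhss} support their algorithm with two main theorems. Their Theorem~1 shows that, in a family of Poisson rates indexed by $\gamma\in[0,1]$, the acceptance probability decreases with $\gamma$, so that $\gamma=0$ is optimal. Their Theorem~2 gives the error bounds that determine the size of the subsample.

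We give simpler proofs of both. For the first, the acceptance probability is the total mass of the minimum of two measures, and lowering $\gamma$ convolves both measures with the same probability distribution. Whatever mass they shared before, they still share afterwards. For the second, the error of the first-order control variate is an integral of the Hessian over a triangle, and the second-order control variate subtracts the same integral with the Hessian frozen at one vertex. The proofs need only the additivity of independent Poisson variables, the fundamental theorem of calculus and convexity. They use no result from the original paper.

Section~\ref{sec.algorithm} sets out the algorithm, and Section~\ref{sec.existing} describes the earlier proofs and the sources of the ideas used here. The results are stated in Section~\ref{sec.results}, discussed in Section~\ref{sec.discussion} and proved in full in Appendix~\ref{app.proofs}.

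\section{The MH-SS algorithm}
\label{sec.algorithm}

The construction in this section is that of \citet{prado2024mhss}. The target is $\pi(\theta)\propto p(\theta)\exp\{\sum_{i=1}^n\ell_i(\theta)\}$ on a subset of $\R^d$, where $p$ is the prior and the log-likelihood term $\ell_i$ has gradient $g_i$ and Hessian $H_i$. Given a reference point $\thetahat$, the difference $\ell_i(\theta')-\ell_i(\theta)$ is approximated by a control variate $r_i$, which is one of
\begin{equation}
\label{eqn.cv}
r_i^{(1)}:=(\theta'-\theta)^\top g_i(\thetahat),
\qquad
r_i^{(2)}:=r_i^{(1)}+(\theta'-\theta)^\top H_i(\thetahat)\left\{\tfrac12(\theta+\theta')-\thetahat\right\}.
\end{equation}
The algorithm needs constants $c_i>0$ and a symmetric function $M=M(\theta,\theta')\ge0$ such that
\begin{equation}
\label{eqn.bound}
|\Delta_i|\le c_iM,
\qquad\text{where}\quad
\Delta_i:=r_i-\{\ell_i(\theta')-\ell_i(\theta)\}.
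\end{equation}
It also needs rates $\phi_i=\phi_i(\theta,\theta')$. Write $\phi_i':=\phi_i(\theta',\theta)$ for the rates of the reverse move. We call the rates \emph{admissible} if they satisfy conditions F1--F3 of the original paper:
\begin{equation}
\label{eqn.admissible}
0\le\phi_i\le c_iM,\qquad 0\le\phi_i'\le c_iM,\qquad \phi_i-\phi_i'=\Delta_i.
\end{equation}
With $\Delta_i^{\pm}:=\max(\pm\Delta_i,0)$, the admissible family studied there is, for $\gamma\in[0,1]$,
\begin{equation}
\label{eqn.family}
\phi_i^{(\gamma)}=\gamma\Delta_i^++(1-\gamma)(c_iM-\Delta_i^-),
\qquad
\phi_i'^{(\gamma)}=\gamma\Delta_i^-+(1-\gamma)(c_iM-\Delta_i^+).
\end{equation}

A proposal $\theta'\sim q(\cdot|\theta)$ must pass two tests. It passes the first with probability
\[
\alpha_1(\theta,\theta'):=1\wedge\frac{p(\theta')q(\theta|\theta')}{p(\theta)q(\theta'|\theta)}\exp\Big(\sum_i r_i\Big).
\]
For the second, independent counts $S_i\sim\Poisson(\phi_i)$ are drawn, and the proposal passes with probability $1\wedge\prod_{i:S_i>0}(\phi_i'/\phi_i)^{S_i}$. For $a,b\in[0,\infty)^n$ and $\kappa>0$, define
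\begin{equation}
\label{eqn.A}
A_\kappa(a,b):=\mathbb{E}\bigg[1\wedge\kappa\prod_{i:S_i>0}\Big(\frac{b_i}{a_i}\Big)^{S_i}\bigg],
\qquad S_i\sim\Poisson(a_i)\text{ independently},
\end{equation}
where $\Poisson(0)$ is the point mass at zero. The second-stage acceptance probability is then $\alpha_2(\theta,\theta'):=A_1(\phi,\phi')$. Other values of $\kappa$ arise when the two tests are merged into one.

The counts are simulated by thinning. With $C:=\sum_ic_i$, one draws $B\sim\Poisson(CM)$ indices with probabilities $c_i/C$ and keeps each draw of $i$ with probability $\phi_i/(c_iM)$. The law of the batch size $B$ is therefore the same for all admissible rates. If $CM\ge n$, the second test is replaced by a full-data test, passed with probability $1\wedge\exp(-\sum_i\Delta_i)$, which does not involve the rates.

Let $P_a(s):=\prod_ie^{-a_i}a_i^{s_i}/s_i!$, for $s\in\{0,1,\dots\}^n$, be the mass function of the counts in \eqref{eqn.A}, with $0^0:=1$. Wherever $P_a(s)>0$, the product in \eqref{eqn.A} equals $e^{\sum_i(b_i-a_i)}P_b(s)/P_a(s)$. Hence
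\begin{equation}
\label{eqn.overlap}
A_\kappa(a,b)=\sum_s P_a(s)\wedge\rho P_b(s),
\qquad\text{where}\quad
\rho:=\kappa\,e^{\sum_i(b_i-a_i)};
\end{equation}
terms with $P_a(s)=0$ contribute nothing to either side. This identity quickly recovers the known exactness of the algorithm.

\begin{prop}
\label{prop.balance}
For any admissible rates, MH-SS is reversible with respect to $\pi$.
\end{prop}

\begin{proof}
Exchanging $\theta$ and $\theta'$ negates $r_i$ and $\Delta_i$ and exchanges $\phi$ and $\phi'$. The definition of $\alpha_1$ and \eqref{eqn.overlap} therefore give
\begin{align*}
p(\theta)q(\theta'|\theta)\alpha_1(\theta,\theta')&=e^{\sum_ir_i}\,p(\theta')q(\theta|\theta')\alpha_1(\theta',\theta),\\
\alpha_2(\theta,\theta')&=e^{-\sum_i\Delta_i}\,\alpha_2(\theta',\theta).
\end{align*}
The full-data test also satisfies the second relation, and it is used in both directions or in neither. Since $r_i-\Delta_i=\ell_i(\theta')-\ell_i(\theta)$, the product of the two relations is detailed balance.
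\end{proof}

\section{Existing proofs and related work}
\label{sec.existing}

The only earlier proofs of the two theorems that we know of are those in Appendices A.2 and A.3 of \citet{prado2024mhss}.

\subsection{Ordering acceptance probabilities}

The original proof begins with an auxiliary proposition about a single Poisson count. It writes the expectation as a series of minima, as in \eqref{eqn.overlap}, differentiates the series term by term in the Poisson mean, bounds the derivative of each minimum by cases and shifts the summation index. The proposition is then applied recursively through $n$ nested conditional expectations. Our proof replaces everything after the series representation by one convolution, which treats all coordinates together.

The principle behind this step is classical: applying the same Markov kernel to two distributions cannot make them easier to distinguish. This is the data-processing inequality \citep{ali1966general,csiszar1967information}, and we prove directly the case that we need. In the MCMC literature, \citet[Section~2]{andrieu2016establishing} compare randomised acceptance ratios through the convex order. \citet{yuan2024markov} bound the loss of acceptance probability through the total variation distance between the forward and reverse auxiliary distributions, and so simplify the spectral-gap analysis of \citet{zhang2020asymptotically}. What we add is the observation that lowering $\gamma$ is itself an instance of data processing.

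\subsection{Bounding control-variate errors}

\citet{cornish2019scalable} bound the Taylor remainders at $\theta$ and $\theta'$ separately, so their bound does not vanish as $\theta'\to\theta$. \citet{prado2024mhss} gain a factor proportional to the step length by two different arguments. At first order they apply the mean-value theorem twice. At second order they prove a trapezium rule for functions with a Lipschitz derivative, expand the gradient at both endpoints and add the three resulting errors.

We use the integral form of the Taylor remainder of the gradient, a standard device in optimisation \citep[e.g.,][Lemma~1]{nesterov2006cubic}, and integrate it along the proposed step. This handles both orders and needs no quadrature rule.

\section{Theoretical results}
\label{sec.results}

Theorems~\ref{thm.optimal} and~\ref{thm.remainder} below contain the theorems with the same numbers in \citet{prado2024mhss}.

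\subsection{Optimal choice of the rates}

\begin{theorem}
\label{thm.optimal}
For all $a,b,\delta\in[0,\infty)^n$ and $\kappa>0$,
\begin{equation}
\label{eqn.monotone}
A_\kappa(a,b)\le A_\kappa(a+\delta,b+\delta).
\end{equation}
In particular, for any fixed $\theta$ and $\theta'$, the acceptance probability $\alpha_2^{(\gamma)}(\theta,\theta')$ obtained from the rates \eqref{eqn.family} is non-increasing in $\gamma\in[0,1]$, and its maximum is attained at $\gamma=0$.
\end{theorem}

The proof is in Appendix~\ref{app.optimal}. Weak monotonicity is what the original proof establishes, and strict monotonicity is false in general: if every $\Delta_i\le0$, then $\alpha_2^{(\gamma)}=1$ for all $\gamma$. The following consequence for efficiency, proved in Appendix~\ref{app.efficiency}, is not restricted to the family \eqref{eqn.family}.

\begin{corollary}
\label{cor.efficiency}
Among all admissible rates, $\phi^{(0)}$ maximises the acceptance probability of every proposal and minimises the asymptotic variance of the ergodic average of every function in $L^2(\pi)$. The expected batch size at stationarity is the same for all admissible rates.
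\end{corollary}

\begin{remark}
At $\gamma=1$, any non-zero count forces rejection, so $\alpha_2^{(1)}=\prod_i(1\wedge e^{-\Delta_i})$. This is the factorised acceptance probability of \citet{cornish2019scalable}, which is thus the worst member of the family. Also, the parameter $\chi$ of \citet{zhang2020asymptotically} adds $\chi c_iCM^2$ to both the forward and the reverse rates, so by \eqref{eqn.monotone} their acceptance probability is non-decreasing in $\chi$.
\end{remark}

\subsection{Bounds on the control-variate errors}

\subsubsection{General log-likelihoods}

We consider one log-likelihood term and omit the subscript $i$. Put
\[
h:=\theta'-\theta,\qquad z_0:=\theta-\thetahat,\qquad z_1:=\theta'-\thetahat,
\qquad
E_k:=\ell(\theta')-\ell(\theta)-r^{(k)}\quad(k=1,2).
\]
The next result is proved in Appendix~\ref{app.remainder}.

\begin{theorem}
\label{thm.remainder}
Let $\calA$ be the convex hull of $\theta$, $\theta'$ and $\thetahat$, let $\ell$ be twice differentiable at each point of $\calA$, and let $N$ be a seminorm on $\R^d$.
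\begin{itemize}
\item If $K\ge0$ and $|u^\top H(\xi)v|\le K\,N(u)N(v)$ for all $\xi\in\calA$ and $u,v\in\R^d$, then
\begin{equation}
\label{eqn.first}
|E_1|\le\frac K2\,N(h)\left\{N(z_0)+N(z_1)\right\}.
\end{equation}
\item If $L\ge0$ and $|u^\top\{H(\xi)-H(\thetahat)\}v|\le L\,N(u)N(v)N(\xi-\thetahat)$ for all $\xi\in\calA$ and $u,v\in\R^d$, then
\begin{equation}
\label{eqn.second}
|E_2|\le\frac L4\,N(h)\left\{N(z_0)^2+N(z_1)^2\right\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The four inequalities in Theorem~2 of \citet{prado2024mhss} are
\begin{align*}
|E_1|&\le K\,N(h)\max\{N(z_0),N(z_1)\},\\
|E_2|&\le\frac L{12}N(h)^3+\frac L2\,N(h)\left\{N(z_0)^2+N(z_1)^2\right\},
\end{align*}
each for $N(u)=|x^\top u|$, with $x\in\R^d$ fixed, and for the Euclidean norm $N(u)=\|u\|$. Their first-order hypothesis is the same as ours. Their second-order hypothesis compares the Hessians at any two points of $\calA$, and so implies ours. All four inequalities therefore follow from \eqref{eqn.first} and \eqref{eqn.second}, and the bound \eqref{eqn.second} is at most half of the original one.
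\end{remark}

\begin{remark}
The constants $1/2$ and $1/4$ cannot be lowered. Take $d=1$, $N(u)=|u|$, $\thetahat=0$ and $\theta'>\theta>0$. For $\ell(\xi)=K\xi^2/2$, equality holds in \eqref{eqn.first}. For $\ell(\xi)=L\xi^3/6$ with $L>0$, we have $E_2=Lh(\theta^2+\theta\theta'+\theta'^2)/6$, and the ratio of the two sides of \eqref{eqn.second} tends to $1$ as $\theta'\to\theta$.
\end{remark}

\subsubsection{Regression models}

To obtain \eqref{eqn.bound} in a regression model, the covariates must be separated from the parameters. \citet{prado2024mhss} do this with an optimised bound on $|x^\top u|^k|x^\top v|$, their Lemma~1. Because of the smaller constant in \eqref{eqn.second}, the case $k=1$ is now enough. That case is the inequality of \citet{buzano1974}:
\begin{equation}
\label{eqn.buzano}
|x^\top u|\,|x^\top v|\le\|x\|^2G(u,v),
\qquad\text{where}\quad
G(u,v):=\tfrac12\left(\|u\|\|v\|+|u^\top v|\right).
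\end{equation}
Appendix~\ref{app.regression} proves both \eqref{eqn.buzano} and the following corollary.

\begin{corollary}
\label{cor.regression}
Suppose that $\ell_i(\theta)=f_i(x_i^\top\theta)$ for some $x_i\in\R^d$ and $f_i:\R\to\R$.
\begin{enumerate}
\item If $|f_i''|\le K_i$ and $r_i=r_i^{(1)}$, then $|\Delta_i|\le c_iM$ with
\[
c_i=K_i\|x_i\|^2,\qquad M=\tfrac12\left\{G(h,z_0)+G(h,z_1)\right\}.
\]
\item If $|f_i'''|\le L_i$ and $r_i=r_i^{(2)}$, then $|\Delta_i|\le c_iM$ with
\[
c_i=\tfrac12L_i\|x_i\|^3,\qquad M=\tfrac12\left\{\|z_0\|G(h,z_0)+\|z_1\|G(h,z_1)\right\}.
\]
\end{enumerate}
In each case $M$ is symmetric in $\theta$ and $\theta'$, and is no larger than the function given, for the same $c_i$, in Corollary~2 of \citet{prado2024mhss}.
\end{corollary}

\section{Discussion}
\label{sec.discussion}

The proof of Theorem~\ref{thm.optimal} explains why $\gamma=0$ is best. Admissibility fixes the difference between the forward and reverse rates, leaving only their common part free. That part contributes counts which carry no information about the direction of the move, and $\gamma=0$ makes it as large as the thinning bound allows. The proof of Theorem~\ref{thm.remainder} shows that the cubic term in the original second-order bound is a product of the trapezium rule and can be dropped.

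The two results also describe a trade-off. A smaller $M$ reduces the Poisson batch size, but by \eqref{eqn.monotone} it may reduce the acceptance probability too. The sharper bounds widen the range of valid choices of $M$. We have not studied which choice in that range minimises computing time.

\appendix

\section{Proofs of the theoretical results}
\label{app.proofs}

\subsection{Proof of Theorem \ref{thm.optimal}}
\label{app.optimal}

Let $\rho=\kappa e^{\sum_i(b_i-a_i)}$, which is unchanged when $\delta$ is added to both $a$ and $b$, and let $m:=P_a\wedge\rho P_b$. Sums of independent Poisson variables are Poisson, so convolving the inequalities $m\le P_a$ and $m\le\rho P_b$ with $P_\delta$ gives
\[
m*P_\delta\le P_{a+\delta}\wedge\rho P_{b+\delta}.
\]
Sum over all $s$. Convolution with $P_\delta$ preserves total mass, so by \eqref{eqn.overlap} the left side sums to $A_\kappa(a,b)$ and the right side to $A_\kappa(a+\delta,b+\delta)$. This proves \eqref{eqn.monotone}.

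In \eqref{eqn.family}, lowering $\gamma$ by $\varepsilon>0$ adds the same amount, $\delta_i=\varepsilon(c_iM-|\Delta_i|)\ge0$, to $\phi_i$ and to $\phi_i'$. It therefore cannot decrease $\alpha_2=A_1(\phi,\phi')$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.remainder}}
\label{app.remainder}

Let $z_t:=(1-t)z_0+tz_1$, so that $\thetahat+\tau z_t\in\calA$ for $\tau,t\in[0,1]$. Either hypothesis makes $H$ bounded on $\calA$, so we may apply the fundamental theorem of calculus twice:
\[
E_1=\int_0^1h^\top\{g(\thetahat+z_t)-g(\thetahat)\}\,\md t
=\int_0^1\!\!\int_0^1h^\top H(\thetahat+\tau z_t)\,z_t\,\md\tau\,\md t.
\]
By \eqref{eqn.cv}, $r^{(2)}-r^{(1)}=\int_0^1h^\top H(\thetahat)z_t\,\md t$, so $E_2$ is the same double integral with $H(\cdot)-H(\thetahat)$ in place of $H(\cdot)$. Under the respective hypotheses, the two integrands are at most $KN(h)N(z_t)$ and $\tau LN(h)N(z_t)^2$ in absolute value. Thus
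\[
|E_1|\le K\,N(h)\int_0^1N(z_t)\,\md t,
\qquad
|E_2|\le\frac L2\,N(h)\int_0^1N(z_t)^2\,\md t.
\]
For $k=1,2$, the function $t\mapsto N(z_t)^k$ is convex, so its integral is at most $\{N(z_0)^k+N(z_1)^k\}/2$. This gives \eqref{eqn.first} and \eqref{eqn.second}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor.efficiency}}
\label{app.efficiency}

Given admissible rates, set $\delta_i:=c_iM-\max(\phi_i,\phi_i')\ge0$. By \eqref{eqn.admissible}, $\phi_i+\delta_i=c_iM-\Delta_i^-$ and $\phi_i'+\delta_i=c_iM-\Delta_i^+$. These are the rates \eqref{eqn.family} at $\gamma=0$, so \eqref{eqn.monotone} gives $\alpha_2\le\alpha_2^{(0)}$. The proposal, the first test, the full-data test and the law of $B$ do not depend on the rates. This proves the claims about acceptance probabilities and batch sizes.

For the variances we use the theorem of \citet{peskun1973optimum}, in the general form of \citet[Theorem~4]{tierney1998note}: if $Q_1$ and $Q_2$ are $\pi$-reversible kernels with $Q_1(\theta,F\setminus\{\theta\})\ge Q_2(\theta,F\setminus\{\theta\})$ for all $\theta$ and all measurable $F$, then the asymptotic variance for every function in $L^2(\pi)$ is no larger under $Q_1$ than under $Q_2$. Proposition~\ref{prop.balance} supplies the reversibility, and the previous paragraph supplies the ordering. \hfill$\square$

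\subsection{Proof of Corollary \ref{cor.regression}}
\label{app.regression}

We first recall the standard reflection proof of \eqref{eqn.buzano}. By homogeneity, take $\|x\|=1$. The matrix $U:=2xx^\top-I$ is orthogonal, so
\[
2|x^\top u|\,|x^\top v|=|u^\top Uv+u^\top v|\le\|u\|\|v\|+|u^\top v|.
\]

Since $H_i(\xi)=f_i''(x_i^\top\xi)\,x_ix_i^\top$, Theorem~\ref{thm.remainder} applies with $N(u)=|x_i^\top u|$ and with $K=K_i$ or $L=L_i$. Substituting $N(h)N(z_j)\le\|x_i\|^2G(h,z_j)$ and, for the remaining factor at second order, $N(z_j)\le\|x_i\|\|z_j\|$ gives the two bounds. Exchanging $\theta$ and $\theta'$ negates $h$ and exchanges $z_0$ and $z_1$, so $M$ is symmetric.

It remains to compare with \citet{prado2024mhss}. Let $\omega_j\in[0,1]$ be the absolute cosine of the angle between $h$ and $z_j$, taken to be $0$ if either vector vanishes. Their first- and second-order functions are
\[
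\|h\|\max_{j=0,1}\|z_j\|D_1(\omega_j)
\qquad\text{and}\qquad
\tfrac16\|h\|^3+\|h\|\sum_{j=0,1}\|z_j\|^2D_2(\omega_j),
\]
where
\[
D_1(\omega)=\frac{1+\omega}{2},\qquad
D_2(\omega)=\frac{(2+\omega\beta)^{3/2}}{3^{3/2}\beta},\qquad
\beta=\sqrt{2+\frac{\omega^2}{4}}-\frac\omega2\in(0,\sqrt2\,].
\]
As $G(h,z_j)=\|h\|\|z_j\|D_1(\omega_j)$, our first-order function replaces their maximum by an average. Our second-order function omits their cubic term and replaces $D_2$ by $D_1/2$, which is no larger because
\[
D_2(\omega)\ge\sqrt{\frac{2}{27}}\left(\frac2\beta+\omega\right)\ge\frac{1+\omega}{4}=\frac{D_1(\omega)}{2}.
\tag*{$\square$}
\]

\end{document}
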